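# EQUIVALENT REWARDS AND DOMINATED ALTERNATIVES IN MARKOVIAN DECISION PROCESSES WITH UNCERTAIN REWARDS

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

I. Introduction and Review of Literature

II. A Markovian Decision Process and Its Equivalent Rewards

III. The Size of the Premium

IV. The Use of Dominated Alternatives

V. The Premium Along an Optimal Strategy

VI. Literature Cited

## I. INTRODUCTION AND REVIEW OF LITERATURE

Suppose that a decision maker steers a system through finitely many states by choosing an alternative before each transition. The transition probabilities are known, and rewards are discounted by a factor $\beta$. If the rewards are also known, the procedure of Howard (6) finds the best alternatives. Wolf (14), adapting the work of Martin (9) on uncertain transition probabilities, let each transition pay one of two amounts with an unknown probability, and gave these probabilities independent beta priors. A transition then both pays a reward and reveals something about what it will pay later.

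On the way to an upper bound for the value, Wolf observed that at any moment the Bayes decision maker solves Howard's problem with each reward replaced by a certain constant (his equations 5.47 to 5.52). This constant will be called the *equivalent reward*, and its excess over the expected reward will be called the *premium*. Wolf expressed it through unknown multipliers, which he then replaced by their extreme values.

How large can the premium actually be? In particular, can the Bayes decision maker be led to choose a *dominated* alternative, one which Howard's procedure rejects whatever the unknown probabilities may be?

There is reason to expect not. Russo and Van Roy (10) exhibit an alternative which is known to be inferior and is still worth choosing, and Ghosh et al. (3) give a related example for memoryless strategies. Both examples have dependent rewards. In Wolf's model an observation says nothing about any other transition. Moreover, in the one-armed bandit problem, studied for a finite horizon by Bradt, Johnson and Karlin (2), the highest price worth paying per trial under discounting is the index of Gittins (4). That index never exceeds the best possible reward.

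Additions to the expected reward are now common under the name of exploration bonuses. Those of Kolter and Ng (8) and of Sorg, Singh and Lewis (12) are designed to bound a value from above. That of Ryzhov, Powell and Frazier (11) approximates the worth of an observation by supposing it to be the last. The premium, by contrast, reproduces the Bayes values and decisions exactly. No sharp bound for it appears to have been given.

This paper works in Wolf's model, with some rewards allowed to be known. Write $H=1/(1-\beta)$. In the following summary the transition under study pays 0 or 1, and its beta prior has mean $\mu$ and parameters summing to $t$.

Chapter II defines the premium. Chapter III shows that it is at most

$$\frac{\beta^\ell}{1-\beta^\ell}\cdot\frac{\mu(1-\mu)}{t+1},$$

where $\ell$ is the length of the shortest closed path through the transition. This bound is the exact supremum over all systems when $\ell\ge2$. When $\ell=1$ the supremum is determined only within a factor $\beta^2$. The Gittins index bounds the equivalent reward if no closed path joins the transition to a second uncertain reward, but not in general.

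Chapter IV answers the question about dominated alternatives. **None is ever optimal when $\beta^3+\beta\le1$, that is, when $\beta\le0.6823\ldots$. For every larger $\beta$ there is a system with two uncertain rewards in which a dominated alternative is the only optimal one.** For $\beta$ sufficiently near one, such a system exists with deterministic transitions and any two prescribed beta priors. In these examples the two possible values of the second reward are far apart.

Chapter V shows that an optimal strategy seldom meets the worst case. If both prior parameters are at least one, the expected discounted premium at the $m$th use of a transition is at most of order $H/m^2$, uniformly over all systems. For the uniform prior this order is attained, by a suitable system, whenever $2\le m\le H$.

## II. A MARKOVIAN DECISION PROCESS AND ITS EQUIVALENT REWARDS

### A. The Model

There are finitely many states and alternatives, and $0<\beta<1$. A *transition* is a triple $e=(i,k,j)$ such that alternative $k$ leads from state $i$ to state $j$ with probability $p^k_{i,j}>0$. It is a *loop* if $i=j$. A path is a sequence of consecutive transitions and may repeat states.

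Transition $e$ pays $\overline R_e$ (a success) or $\underline R_e$ (a failure), where $d_e=\overline R_e-\underline R_e\ge0$. It is *uncertain* if $d_e>0$. The success probabilities of the uncertain transitions have independent beta priors. Given these probabilities, each use of a transition is a new independent trial.

A beta distribution with parameters $s$ and $f$ is recorded as $x=(\mu,t)$, where $t=s+f$ and $\mu=s/t$. A success or a failure changes it to

$$x^+=\Big(\frac{t\mu+1}{t+1},\,t+1\Big)\quad\text{or}\quad x^-=\Big(\frac{t\mu}{t+1},\,t+1\Big).$$

Define

$$P\phi(x)=\mu\,\phi(x^+)+(1-\mu)\,\phi(x^-).$$

It is convenient to allow every $x\in[0,1]\times[0,\infty)$. When $\mu$ is 0 or 1 the outcome is certain. When $t=0$ the success probability is 1 with probability $\mu$ and 0 otherwise, so one observation reveals it. The words *beta prior* are reserved for $0<\mu<1$ and $t>0$.

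Let $\psi$ list the distributions $x_e=(\mu_e,t_e)$ of the uncertain transitions. Let $P_e$ denote $P$ acting on $x_e$, or the identity if the reward of $e$ is known. The expected reward is $r_e(\psi)=\underline R_e+d_e\mu_e$. The values $v_i(\psi)$ are the unique bounded solution of

$$v_i=\max_k Q_i^k,\qquad Q_i^k=\sum_j p^k_{i,j}\,w_{(i,k,j)},\qquad w_e=r_e+\beta P_ev_j . \tag{2.1}$$

An alternative is *optimal* if it attains the maximum, and an optimal strategy uses only such alternatives. Successive approximations starting from zero converge uniformly, so $v$ is continuous in $\psi$ and in the rewards. In particular, a strict inequality obtained with $t_e=0$ persists for small $t_e>0$.

For a vector $A$ of constant rewards, Howard's values are the unique solution of

$$u_i(A)=\max_k\sum_j p^k_{i,j}\big(A_{(i,k,j)}+\beta u_j(A)\big). \tag{2.2}$$

Call $A$ *possible* if $\underline R_e\le A_e\le\overline R_e$ for every $e$. Call an alternative *dominated* if it attains the maximum in (2.2) for no possible $A$.

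The *premium* of $e=(i,k,j)$ is

$$b_e(\psi)=\beta\big(P_ev_j(\psi)-v_j(\psi)\big),$$

and its *equivalent reward* is $r_e+b_e$. Since $w_e=r_e+b_e+\beta v_j$, comparison of (2.1) with (2.2) gives Wolf's observation.

**Theorem 2.1 (Wolf).** If $A=r(\psi)+b(\psi)$, then $v(\psi)=u(A)$, and the same alternatives attain the maxima in (2.1) and (2.2).

### B. Properties of the Value

For bandit problems, convexity and monotonicity results of the following kind are due to Gittins and Wang (5) and Yu (15).

**Lemma 2.2.** Fix an uncertain transition $e$. Let $W_i$ be the largest expected discounted number of uses of $e$ obtainable from state $i$. As a function of $x_e=(\mu,t)$, each function $\phi=v_i$ or $\phi=Q_i^k$ has these properties:

(a) it is convex and nondecreasing in $\mu$, with slope at most $d_eW_i$;

(b) it is nonincreasing in $t$;

(c) $P\phi\ge\phi$.

The operator $P$ preserves this set of properties.

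**Proof.** Suppose that $\phi$ has the properties, with slope at most $c$. Writing $\phi'$ for the right derivative in $\mu$,

$$(P\phi)'(x)=\phi(x^+)-\phi(x^-)+\frac{t}{t+1}\big[\mu\phi'(x^+)+(1-\mu)\phi'(x^-)\big].$$

This lies between 0 and $c/(t+1)+ct/(t+1)=c$. The difference $\phi(x^+)-\phi(x^-)$ is nondecreasing in $\mu$ by convexity. So is the bracket, because both derivatives are nondecreasing and weight moves to the larger one. Thus $P\phi$ satisfies (a).

Next, $P\phi(x)=E\,\phi\big(\mu+(X-\mu)/(t+1),\,t+1\big)$, where $X$ is Bernoulli with mean $\mu$. Increasing $t$ contracts the first argument toward its mean and increases the second, and neither change raises the expectation. This gives (b). Property (c) is preserved because $P$ is a positive operator.

The other operators $P_g$ are averages which commute with $P$, so they also preserve the properties. Maxima and nonnegative combinations do so as well, with the corresponding slopes. The bounds on the slopes are maintained in (2.1) because

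$$W_i=\max_k\sum_jp^k_{i,j}\big(1_{\{(i,k,j)=e\}}+\beta W_j\big).$$

The lemma follows by successive approximation. Q.E.D.

Write $z_e=\overline R_e-r_e(\psi)$.

**Lemma 2.3.** Suppose that $\psi'$ and $\psi$ differ only on a set $\mathcal E$ of transitions. Let $W$ be the largest expected discounted number of uses of members of $\mathcal E$ obtainable from state $j$. Then

$$v_j(\psi')-v_j(\psi)\le W\max_{e\in\mathcal E}z_e .$$

**Proof.** Let $\overline v_j$ and $\underline v_j$ be the values when the rewards in $\mathcal E$ are replaced by the constants $\overline R_e$ and $r_e(\psi)$, respectively. They differ by at most $W\max z_e$. Successive approximation gives $v_j(\psi')\le\overline v_j$.

A strategy attaining $\underline v_j$ can be used in the original system by ignoring the outcomes in $\mathcal E$. Its transitions are then independent of those outcomes, so it earns the same amount. Hence $v_j(\psi)\ge\underline v_j$. Q.E.D.

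## III. THE SIZE OF THE PREMIUM

### A. Two Upper Bounds

**Theorem 3.1.** Let $e=(i,k,j)$ have distribution $x=(\mu,t)$, and let $\ell$ be the length of the shortest closed path containing $e$. Then

$$0\le b_e\le\frac{\beta^\ell}{1-\beta^\ell}\cdot\frac{\mu(1-\mu)}{t+1}\,d_e . \tag{3.1}$$

If there is no such path, $b_e=0$.

**Proof.** The lower bound is Lemma 2.2(c). Put

$$h(a)=v_j\Big(\frac{t\mu+a}{t+1},\,t+1\Big),$$

with the other components of $\psi$ held fixed. Then $h(1)=v_j(x^+)$ and $h(0)=v_j(x^-)$, while $h(\mu)\le v_j(x)$ by Lemma 2.2(b). Therefore

$$b_e\le\beta\big[\mu h(1)+(1-\mu)h(0)-h(\mu)\big]. \tag{3.2}$$

By Lemma 2.2(a), $h(0)\le h(\mu)$ and $h(1)-h(\mu)\le(1-\mu)d_eW_j/(t+1)$. Starting from $j$ at time 0, the first use of $e$ cannot precede time $\ell-1$, and later uses are at least $\ell$ apart. Thus $W_j\le\beta^{\ell-1}/(1-\beta^\ell)$. If there is no closed path, $W_j=0$. Q.E.D.

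For $\ell=1$ the right side of (3.1) is the bonus of Ryzhov, Powell and Frazier (11) for an alternative tied with its best competitor.

To state the second bound, define the Gittins index as follows. For a price $\lambda$, let $V_\lambda$ be the bounded solution of

$$V_\lambda=\max\{0,\Gamma_\lambda\},\qquad \Gamma_\lambda(x)=\mu(x)-\lambda+\beta PV_\lambda(x), \tag{3.3}$$

where $\mu(x)$ is the mean of $x$. The quantity $\Gamma_\lambda(x)$ is continuous and strictly decreasing in $\lambda$. Its zero is the index $G(x)$. It satisfies $\mu(x)\le G(x)\le1$, with $G(x)<1$ whenever $\mu(x)<1$.

Call an uncertain transition *isolated* if no closed path contains both it and another uncertain transition.

**Theorem 3.2.** If $e$ is isolated, then

$$r_e+b_e\le\underline R_e+d_e\,G(x_e).$$

For every $\beta$ and $x_e$, equality holds in some system.

**Proof.** Let $e=(i,k,j)$, and let $S$ be the set of states on closed paths containing $e$. If $S$ is empty then $b_e=0$ and there is nothing to prove.

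Otherwise fix the other components of $\psi$ and write $x_0=x_e$. Put $\lambda=\mu(x_0)+b_e/d_e$ and

$$D_l(x)=\frac{v_l(x)-v_l(x_0)}{d_e},\qquad D(x)=\max\Big\{0,\ \max_{l\in S}D_l(x)\Big\}.$$

For a transition $g$ starting in $S$, consider $(w_g(x)-w_g(x_0))/d_e$.

- If $g=e$, it equals $\mu(x)-\lambda+\beta PD_j(x)$.
- If $g\ne e$ ends in $S$, the reward of $g$ is known, and the quantity is at most $\beta D(x)$.
- If $g$ ends outside $S$, then $e$ can never be reached again, and the quantity is zero.

Using at $x_0$ an alternative which is optimal at $x$ shows that $D_l(x)$ is at most an average of these quantities. Hence

$$D\le\max\{0,\ \beta D,\ \mu-\lambda+\beta PD\}.$$

The middle term may be dropped, since $\beta D<D$ wherever $D>0$. Iterating the resulting inequality gives $D\le V_\lambda$. Consequently

$$0=\mu(x_0)-\lambda+\beta PD_j(x_0)\le\Gamma_\lambda(x_0),$$

and $\lambda\le G(x_0)$.

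For equality, take one state with two loops, one of them $e$ and the other paying the constant $\underline R_e+d_eG(x_0)$. The value is a constant plus $d_eV_{G(x_0)}$. Since $V_{G(x_0)}(x_0)=\Gamma_{G(x_0)}(x_0)=0$, the premium is $d_e(G(x_0)-\mu(x_0))$. Q.E.D.

### B. A System with Two Uncertain Rewards

Every use of $e$ ends in the same state, so the states alone cannot bind the decision maker to go on using it. A belief can do so. Good news about a second and much larger reward may make it too costly to leave a cycle, and information about $e$ is then very valuable just before the cycle is entered. A related obstacle to index rules, caused by choices within a project, appears in Whittle (13).

Fix $\ell\ge2$ and put $q=\beta^\ell$. The *cycle system* has states $0,1,\dots,\ell$. State 0, here and in later examples, is absorbing and pays nothing. In state 1 the decision maker may stop, moving to 0, or go on by an uncertain transition $g$ to state 2. The transitions $2\to3\to\dots\to\ell\to1$ are forced, and the last of them is $e$.

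Transition $e$ pays $X\in\{0,1\}$ and has prior $x_0=(\mu,t)$. Transition $g$ has outcome $Y\in\{0,1\}$ with prior $y_0$, and pays

$$\Lambda(Y-G)-\beta^{\ell-1}\kappa .$$

All other transitions pay zero. The constants $\Lambda>0$ and $\kappa\in[0,1]$ will be chosen below. For this system, $G$ denotes the index of $y_0$, and $G$, $V_G$ and $\Gamma_G$ are computed from (3.3) with $q$ in place of $\beta$.

Let $y_n$ be the distribution after $n$ observations of $Y$. Let $\sigma$ be the first $n\ge1$ with $V_G(y_n)=0$, or infinity if there is none, and put

$$N=E\sum_{0\le n<\sigma}q^n .$$

**Lemma 3.3.** For every $N'<N$, the constants $\Lambda$ and $\kappa$ can be chosen so that

$$b_e\ge qN'\,\frac{\mu(1-\mu)}{t+1}.$$

**Proof.** Choose an integer $M\ge1$ such that $\rho=\min(\sigma,M)$ satisfies $N_M=E\sum_{n<\rho}q^n\ge N'$. For $1\le n<\rho$ the distribution $y_n$ takes finitely many values, each with $V_G(y_n)>0$. Choose $\Lambda$ so that $\Lambda V_G(y_n)>1/(1-q)$ at all of them. The terms involving $X$ and $\kappa$ can cost at most $1/(1-q)$ in total. Going on is therefore optimal at these $y_n$, whatever $\kappa$ and the distribution of $e$ may be.

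Let $C(x)$ be the value of going on when the distributions are $x$ and $y_0$. Since $\rho$ depends only on the observations of $Y$,

$$C(x)=\text{constant}+\beta^{\ell-1}N_M\,\mu(x)+E\big[q^\rho(P_e^{\rho}v_1)(x,y_\rho)\big].$$

The last term is nondecreasing in $\mu(x)$ by Lemma 2.2. Hence

$$C(x_0^+)-C(x_0^-)\ge\frac{\beta^{\ell-1}N_M}{t+1}. \tag{3.4}$$

If $X$ were the constant $\kappa$, going on would be worth $\Lambda\Gamma_G(y_0)=0$. Thus $C(x_0)\ge0$ when $\kappa=0$ and $C(x_0)\le0$ when $\kappa=1$. Choose $\kappa$ so that $C(x_0)=0$. Then $v_1(x_0,y_0)=0$.

Lemma 2.2(c) gives $\mu C(x_0^+)+(1-\mu)C(x_0^-)\ge0$, which is the same as

$$C(x_0^+)\ge(1-\mu)\big[C(x_0^+)-C(x_0^-)\big].$$

Since $v_1(x,y_0)=\max\{0,C(x)\}$, the premium is at least $\beta\mu\,C(x_0^+)$. Now apply (3.4). Q.E.D.

**Theorem 3.4.** Fix $\beta$, an integer $\ell\ge2$, and a beta prior for $e$, and take $d_e=1$. The right side of (3.1) is the supremum of $b_e$ over systems in which the shortest closed path containing $e$ has length $\ell$. Systems with deterministic transitions and two uncertain rewards suffice.

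**Proof.** In the cycle system take $y_0=(\nu,0)$ with $0<\nu<1$. After a first success, $Y$ is known to be 1 and $V_G$ remains positive forever. Hence $N\ge\nu/(1-q)$. Apply Lemma 3.3 with $\nu$ near one and $N'$ near $N$, and then replace $y_0$ by a nearby beta prior. Q.E.D.

## IV. THE USE OF DOMINATED ALTERNATIVES

### A. Conditions Which Exclude Them

**Theorem 4.1.** Suppose that at least one of the following holds:

(a) every uncertain transition is isolated;

(b) $t_e+1\ge\beta H$ for every uncertain transition;

(c) $\beta^3+\beta\le1$.

Then $v(\psi)=u(A)$ for some possible $A$, and no dominated alternative is optimal at $\psi$.

**Proof.** Under (a) or (b), Theorem 3.2 or Theorem 3.1 gives $0\le b_e\le z_e$. The equivalent rewards are then possible, and Theorem 2.1 applies.

Assume (c), which says that $\beta^3H\le1$. It implies $\beta^2<1/2$, so (3.1) gives $b_e\le z_e$ for every transition which is not a loop. Assign to each of these its equivalent reward. The loops need a separate argument.

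Fix a state $i$, and abbreviate $v_i(\psi)$ to $v_i$. For $0\le a\le1$ assign to each loop $e$ at $i$ the possible reward $r_e(\psi)+az_e$. With these rewards $A$, put

$$F^k(a)=\sum_jp^k_{i,j}\big(A_{(i,k,j)}+\beta v_j(\psi)\big).$$

Since premiums are nonnegative, $F^k(0)\le Q_i^k(\psi)\le v_i$. It will be shown that

$$\max_kF^k(1)\ge v_i . \tag{4.1}$$

Suppose instead that $F^k(1)\le v_i-\epsilon$ for every $k$, where $\epsilon>0$. Follow an optimal strategy from $(i,\psi)$. Let $\psi_n$ be the distributions at time $n$, and let $e_n$ be the transition made from time $n$ to time $n+1$. Let $\tau$ be the first $n$ at which $e_n$ is not a loop. Terms discounted to time $\tau$ or $\tau-1$ are zero if $\tau=\infty$. By (2.1),

$$v_i=E\Big[\sum_{n<\tau}\beta^nr_{e_n}(\psi_n)+\beta^\tau w_{e_\tau}(\psi_\tau)\Big].$$

Define $\xi(e)=\overline R_e-(1-\beta)v_i$ for a loop at $i$, and $\xi(e)=w_e(\psi)-v_i$ for a transition leaving $i$. Subtracting the identity $v_i=\sum_{n<\tau}\beta^n(1-\beta)v_i+\beta^\tau v_i$ gives

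$$0=E\sum_{n\le\tau}\beta^n\xi(e_n)-E\sum_{n<\tau}\beta^n\big(\overline R_{e_n}-r_{e_n}(\psi_n)\big)+E\,\beta^\tau\big(w_{e_\tau}(\psi_\tau)-w_{e_\tau}(\psi)\big). \tag{4.2}$$

When alternative $k$ is chosen in state $i$, the conditional mean of $\xi(e_n)$ is $F^k(1)-v_i$. The first expectation in (4.2) is therefore at most $-\epsilon$.

Let $z^*$ be the largest $z_e$ among the loops used before time $\tau$, or zero if there are none. Every term in the second sum is nonnegative. The first use of the maximizing loop occurs at some time $n\le\tau-1$ and contributes $\beta^nz^*$. Thus the second expectation is at least $E\beta^{\tau-1}z^*$.

The transition $e_\tau$ ends in a state $j\ne i$. From $j$, the discounted number of uses of loops at $i$ is at most $\beta H$. Also, $\psi_\tau$ and $\psi$ differ only on the loops already used. Applying Lemma 2.3 after each outcome of $e_\tau$ gives

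$$w_{e_\tau}(\psi_\tau)-w_{e_\tau}(\psi)\le\beta^2Hz^* .$$

Equation (4.2) now yields

$$0\le-\epsilon+(\beta^3H-1)\,E\beta^{\tau-1}z^*<0 .$$

This contradiction proves (4.1).

By continuity there is an $a$ with $\max_kF^k(a)=v_i$. Choosing such an $a$ separately for each state produces a possible $A$ for which $v(\psi)$ solves (2.2). If alternative $k$ has no uncertain loop, then $F^k(a)=Q_i^k(\psi)$. So an optimal alternative without an uncertain loop attains the maximum in (2.2) and is not dominated.

Finally, let $k$ be a dominated alternative in state $i$ which has an uncertain loop $e$. Replace the reward of $e$ by the constant $\overline R_e$, and mark quantities in the new system with a bar. Alternative $k$ is still dominated and now has no uncertain loop, so it is never optimal in the new system. Hence $\overline v$ solves the equations of the system from which $k$ has been deleted. Deleting $k$ cannot raise the original value, and raising a reward cannot lower it. Therefore $v=\overline v$, and

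$$Q_i^k\le\overline Q_i^k<\overline v_i=v_i .$$

Thus $k$ is not optimal in the original system. Q.E.D.

### B. Systems Which Require Them

In both examples below, one fixed alternative is strictly better than the dominated one for every possible vector of rewards.

**Theorem 4.2.** Let $x_0=(\mu,t)$ be a beta prior with

$$\beta^3H\mu>t+1. \tag{4.3}$$

There is a system with five states and two uncertain rewards, one having prior $x_0$ and the other a suitable beta prior, in which the only optimal first alternative is dominated. A prior satisfying (4.3) exists whenever $\beta^3+\beta>1$.

For $\beta=0.9$, the value which Wolf takes as typical, the uniform prior satisfies (4.3).

**Proof.** The last assertion follows by taking $\mu$ near one and $t$ near zero.

Choose $0<\alpha<1$ with $(1-\alpha)^2\beta^3H\mu>t+1$. Put

$$\gamma=(1-\alpha)\beta^2H,\qquad C=H-\gamma\mu,\qquad B=H-\alpha\gamma\mu,$$

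and let $\Lambda$ be large. The states are $0,1,1',2,3$. State 1 has three alternatives:

- the *loop* $e$, which pays $X\in\{0,1\}$ with prior $x_0$;
- the *direct* alternative, which pays $C-\beta\Lambda$ and leads to state 2;
- the *indirect* alternative, which pays $B-\alpha\beta\Lambda$ and leads to state 2 with probability $\alpha$ and otherwise to state 0.

State $1'$ has the same direct and indirect alternatives, but its loop pays 1 with certainty. State 2 has one transition $g$, to state 1. It pays 0 or

$$J=(1-\beta^2)\Lambda/\alpha-\beta(C-\beta\Lambda),$$

and for the moment its prior is $(\alpha,0)$. State 3 is the initial state and is described below.

Let $x$ be any distribution for $e$. For large $\Lambda$, substitution in (2.1) verifies the following. If $g$ is known to pay 0, the loop is always optimal in state 1, and

$$v_1=H\mu(x),\qquad v_2=\beta H\mu(x).$$

If $g$ is known to pay $J$, the direct alternative is always optimal there, and

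$$v_1=C+\beta\Lambda(1/\alpha-1),\qquad v_2=\Lambda/\alpha .$$

Before $g$ has been observed, therefore, $v_2=\Lambda+(1-\alpha)\beta H\mu(x)$. The direct and indirect alternatives are then worth, respectively,

$$H+\gamma\big(\mu(x)-\mu\big)\quad\text{and}\quad H+\alpha\gamma\big(\mu(x)-\mu\big). \tag{4.4}$$

At $x_0$ both equal $H$, so $v_{1'}=H$. In state 1 the decision maker may use the loop once, and then take the direct alternative after a success and the indirect one after a failure. This gives

$$v_1\ge\mu+\beta H+\beta\gamma(1-\alpha)\frac{\mu(1-\mu)}{t+1}
=H+(1-\mu)\Big[\frac{(1-\alpha)^2\beta^3H\mu}{t+1}-1\Big]>v_{1'} .$$

The strict inequality $v_1>v_{1'}$ persists when $g$ is given a nearby beta prior. Make this change.

In state 3 let the decision maker either move to state 1 with no reward, or move to state $1'$ with a reward $\epsilon$, where $0<\epsilon<\beta(v_1-v_{1'})$. Moving to state 1 is the only optimal alternative.

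For constant rewards $A$, the direct and indirect alternatives have the same worth in states 1 and $1'$. If $Q$ is the larger of their two worths and $A$ is possible, then

$$u_1(A)=\max\{HA_e,Q\}\le\max\{H,Q\}=u_{1'}(A).$$

Moving to state 1 is therefore dominated. Q.E.D.

The same system treats the case $\ell=1$ of Theorem 3.1. Take any beta prior $x_0$ and any $0<\alpha<1$, and add a large common constant to $B$ and $C$ before choosing $\Lambda$. The loop is then not optimal before $g$ is observed, and $v_1$ is that constant plus the larger of the quantities (4.4). Hence

$$b_e=(1-\alpha)^2\beta^3H\,\frac{\mu(1-\mu)}{t+1}.$$

As $\alpha\to0$ this tends to $\beta^2$ times the bound (3.1). By continuity, the same limit is approached with beta priors for $g$.

The next theorem shows that nearly degenerate priors are not the cause of the phenomenon.

**Theorem 4.3.** Let any two beta priors be given. For all $\beta$ sufficiently near one, there is a system with five states, deterministic transitions, and two uncertain rewards having these priors, in which the only optimal first alternative is dominated.

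**Proof.** Use the cycle system with $\ell=2$ and the given priors $x_0=(\mu,t)$ and $y_0$. After one compulsory trial, stopping at $\sigma$ is optimal in (3.3). Thus

$$E\sum_{n<\sigma}q^n\big(\mu(y_n)-G\big)=\Gamma_G(y_0)=0,$$

and so

$$(1-G)N=E\sum_{n<\sigma}q^n\big(1-\mu(y_n)\big)\ge1-\mu(y_0).$$

Also $G\to1$ as $q\to1$, as in Kelly (7). Indeed, given $\lambda<1$, choose $n$ so that $n$ successes raise the mean above $\lambda$. The rule which takes $n$ trials at price $\lambda$, and continues forever if all succeed, has positive value for $q$ near one.

It follows that $N\to\infty$. By Lemma 3.3, for $\beta$ near one the constants can be chosen so that $\mu+b_e>1$.

Add a state $2'$ whose only transition leads to state 1 and pays a constant $R$ with $1<R<\mu+b_e$. Add an initial state offering a free move to either 2 or $2'$. For every possible $A$,

$$u_{2'}(A)-u_2(A)=R-A_e>0,$$

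whereas $v_2-v_{2'}=\mu+b_e-R>0$. Q.E.D.

## V. THE PREMIUM ALONG AN OPTIMAL STRATEGY

The premium in the preceding examples is large because the value bends sharply near the current mean. Since the decision maker chooses the path, it might seem that an optimal strategy could keep encountering such points. A supermartingale limits how much this can happen.

In this chapter the distribution of a fixed uncertain transition $e$ is written by its parameters $(s,f)$. For $s,f\ge1$ define

$$\Delta\phi(s,f)=\phi(s+1,f-1)-2\phi(s,f)+\phi(s-1,f+1),\qquad K\phi=sf\,\Delta\phi .$$

Apart from a constant factor, $K$ is the generator of the Moran model in genetics. Commutation relations like the one below are familiar for such chains; see Borodin and Olshanski (1).

**Theorem 5.1.** Suppose that both prior parameters of $e$ are at least one. Let $(i_n,\psi_n)$ be the state and the distributions at time $n$ under an optimal strategy. Then

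$$M_n=\beta^nKv_{i_n}(\psi_n)$$

is a nonnegative supermartingale.

**Proof.** Nonnegativity follows from convexity. To see that $K$ commutes with $P$, write $\phi_a=\phi(s+a,f+1-a)$ and $t=s+f$. Expansion gives

$$\begin{aligned}
t\,\Delta P\phi(s,f)&=(s+1)\phi_2+(f-1-2s)\phi_1+(s-1-2f)\phi_0+(f+1)\phi_{-1}\\
&=(s+1)\,\Delta\phi(s+1,f)+(f+1)\,\Delta\phi(s,f+1).
\end{aligned}$$

Multiplication by $sf/t$ gives $KP\phi=PK\phi$. The operator $K$ also commutes with the other $P_g$, which act on other variables. It annihilates every expected reward, since these are affine in $s$ for fixed $t$.

Let $k$ be optimal at $(i,\psi)$. The function $v_i-Q_i^k$ is nonnegative and vanishes at $\psi$, so $K(v_i-Q_i^k)(\psi)\ge0$. Hence

$$Kv_i(\psi)\ge KQ_i^k(\psi)=\beta\sum_jp^k_{i,j}\,P_{(i,k,j)}Kv_j(\psi),$$

which is the supermartingale inequality. Q.E.D.

Let $T_m$ be the time at which the $m$th use of $e$ begins. A term containing $\beta^{T_m}$ is zero if there is no $m$th use.

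**Theorem 5.2.** Let the prior of $e$ have parameters $s_0,f_0\ge1$, with sum $t_0$. In every system, under every optimal strategy, and for every $m\ge1$,

$$E\big[\beta^{T_m}b_e(\psi_{T_m})\big]\le\frac{2s_0f_0\,H\,d_e}{t_0\,(t_0+m-1)(t_0+m+1)}. \tag{5.1}$$

For the uniform prior the right side is $Hd_e/((m+1)(m+3))$.

**Proof.** Let $e$ end in state $j$, and consider any current parameters $s,f\ge1$. The function $h$ in (3.2) is convex on $[-1,2]$. Therefore

$$h(\mu)\ge h(0)+\mu\big(h(0)-h(-1)\big),\qquad h(\mu)\ge h(1)-(1-\mu)\big(h(2)-h(1)\big).$$

Substitution in (3.2) gives

$$b_e\le\beta\mu\,\Delta v_j(s,f+1),\qquad b_e\le\beta(1-\mu)\,\Delta v_j(s+1,f).$$

Since $\mu/(1-\mu)=s/f$, it follows that

$$\begin{aligned}
\beta PKv_j(s,f)&=\beta\mu(s+1)f\,\Delta v_j(s+1,f)+\beta(1-\mu)s(f+1)\,\Delta v_j(s,f+1)\\
&\ge\big[s(s+1)+f(f+1)\big]\,b_e\\
&\ge\tfrac12\,t(t+2)\,b_e .
\end{aligned}\tag{5.2}$$

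Now $T_m+1$ is a stopping time. Apply optional stopping to the nonnegative supermartingale $M_n$, and average over the outcome of the $m$th use. The result is

$$E\big[\beta^{T_m+1}PKv_j(\psi_{T_m})\big]\le M_0 .$$

At time $T_m$ the parameters sum to $t_0+m-1$. By Lemma 2.2(a), the initial value has slope between 0 and $Hd_e/t_0$ as a function of $s$ with $t_0$ fixed. Thus $M_0\le s_0f_0Hd_e/t_0$. Together with (5.2), this proves (5.1). Q.E.D.

For example, under the uniform prior, the expected discounted number of uses of $e$ at which the premium exceeds $\epsilon d_e$ is at most

$$\sum_{m\ge1}\min\Big\{1,\frac{H}{\epsilon m^2}\Big\}\le2\sqrt{H/\epsilon}.$$

This bound does not depend on the number of states or on the other rewards. The last theorem shows that the order of (5.1) cannot be improved within the effective horizon $H$.

**Theorem 5.3.** There is an absolute constant $c>0$ with the following property. For every $\beta$ and every integer $m$ with $2\le m\le H$, there is a system with two uncertain rewards, in which $e$ has the uniform prior and $d_e=1$, such that the left side of (5.1) is at least $cH/m^2$.

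**Proof.** Put $p=1-1/m$, so that $\beta\ge p\ge1/2$ and $p^m\ge1/4$. The initial state 1 has one alternative. With probability $p$ it makes the loop $e$, which pays 0 or 1. Otherwise it moves to state 2 with no reward. In state 2 the decision maker may stop with no reward, or return to state 1 by a transition $g$. This transition pays $0$ or $-J$ and has prior $(\tfrac12,0)$. Here

$$U=\frac{p}{1-\beta p},\qquad W=\frac{\beta p}{1-\beta p-\beta^2(1-p)},\qquad J=\frac{W+\beta U}{2}.$$

The number $U$ is the expected discounted number of loops before state 1 is left. The number $W$ is the expected discounted number of loops from state 2 if the decision maker never stops. Since $W\ge\beta U$ and $W\ge\beta p/(1-\beta^2)\ge H/8$, it follows that $J\ge\beta U$ and $J\ge H/16$.

If $g$ is known to pay 0, never stopping is optimal and $v_2=W\mu$. If it is known to pay $-J$, stopping is optimal and $v_1=U\mu$. Before $g$ is observed, returning is therefore worth

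$$\tfrac12W\mu+\tfrac12(\beta U\mu-J)=J\big(\mu-\tfrac12\big).$$

With $\phi=\max\{\mu-\tfrac12,0\}$, the values before $g$ is observed are

$$v_2=J\phi,\qquad v_1=U\mu+\frac{\beta J}{m}\sum_{n\ge0}(\beta p)^nP^n\phi .$$

Let $c_n$ be $P^n\phi$ evaluated at the uniform prior. The number of successes in $n$ trials is uniform on $\{0,\dots,n\}$, and summation gives

$$c_n=\frac18-\frac1{8(n+1)}\quad(n\text{ even}),\qquad c_n=\frac18-\frac1{8(n+2)}\quad(n\text{ odd}).$$

This sequence is nondecreasing, and

$$c_{3m}-c_{m-1}\ge\frac1{8(m+1)}-\frac1{8(3m+1)}\ge\frac1{32m}.$$

With probability $p^m$ the first $m$ transitions are all loops, and then $T_m=m-1$. The contribution of this event to the left side of (5.1) is

$$p^m\beta^{m+1}\frac Jm\sum_{n\ge0}(\beta p)^n\,(c_{m+n}-c_{m+n-1}).$$

Retaining only the terms with $n\le2m$ shows that it is at least

$$p^{6m+1}\,\frac{J}{32m^2}\ge2^{-22}\,\frac{H}{m^2}.$$

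The contribution is continuous in the prior of $g$, and all other contributions are nonnegative. Giving $g$ a nearby beta prior proves the theorem with $c=2^{-23}$. Q.E.D.

## VI. LITERATURE CITED

1. Borodin, A. and Olshanski, G. Infinite-dimensional diffusions as limits of random walks on partitions. Probability Theory and Related Fields 144: 281-318. 2009.

2. Bradt, R. N., Johnson, S. M., and Karlin, S. On sequential designs for maximizing the sum of n observations. Annals of Mathematical Statistics 27: 1060-1074. 1956.

3. Ghosh, D., Rahme, J., Kumar, A., Zhang, A., Adams, R. P., and Levine, S. Why generalization in RL is difficult: epistemic POMDPs and implicit partial observability. arXiv:2107.06277. 2021.

4. Gittins, J. C. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society, Series B 41: 148-177. 1979.

5. Gittins, J. and Wang, Y.-G. The learning component of dynamic allocation indices. Annals of Statistics 20: 1625-1636. 1992.

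6. Howard, R. A. Dynamic programming and Markov processes. Cambridge, Massachusetts, The M.I.T. Press. 1960.

7. Kelly, F. P. Multi-armed bandits with discount factor near one: the Bernoulli case. Annals of Statistics 9: 987-1001. 1981.

8. Kolter, J. Z. and Ng, A. Y. Near-Bayesian exploration in polynomial time. Proceedings of the 26th International Conference on Machine Learning: 513-520. 2009.

9. Martin, J. J. Bayesian decision problems and Markov chains. New York, John Wiley and Sons. 1967.

10. Russo, D. and Van Roy, B. Learning to optimize via information-directed sampling. Operations Research 66: 230-252. 2018.

11. Ryzhov, I. O., Powell, W. B., and Frazier, P. I. The knowledge gradient algorithm for a general class of online learning problems. Operations Research 60: 180-195. 2012.

12. Sorg, J., Singh, S., and Lewis, R. L. Variance-based rewards for approximate Bayesian reinforcement learning. Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence. 2010.

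13. Whittle, P. Multi-armed bandits and the Gittins index. Journal of the Royal Statistical Society, Series B 42: 143-149. 1980.

14. Wolf, F. K. Markovian decision processes with uncertain rewards. Ph.D. dissertation. Ames, Iowa, Iowa State University. 1970.

15. Yu, Y. Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089. 2011.
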